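# Quickest Detection of an Exponential Chirp with Unknown Frequency: Minimax Delay and Transcendence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for a non-stationary post-change law that depends on one unknown real parameter $\theta$ with exponentially growing sensitivity. The observations are independent and complex valued, with a known, rotation-invariant, light-tailed pre-change law. Their law $j$ steps after the change is a known exponential tilt of that law, rotated through the angle $2\pi\theta\lambda^j$, where $\lambda>1$ is known. The main example is an exponential chirp in Gaussian noise. For $\theta$ in a bounded interval and every fixed $\lambda>1$, the minimax delay at false alarm rate $\alpha$, divided by $|\log\alpha|$, is shown to converge to $1/(D-\min\{\log\lambda,C_\lambda\})$, with $1/0=\infty$. Here $D$ is the Kullback–Leibler number for known $\theta$, and $C_\lambda>0$ is a mutual information rate that takes its largest value exactly when $\lambda$ is transcendental. In particular, for a Gaussian chirp with sufficiently large $\lambda$, discarding all phases is first-order optimal if and only if $\lambda$ is transcendental. A second construction shows that the known subexponential curvature condition for adapting to $\theta$ at no first-order cost cannot be relaxed to any positive exponential rate.

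**Index Terms.** Quickest change detection, non-stationary observations, minimax lower bounds, mixture CuSum procedure, mutual information, transcendental numbers.

## I. Introduction

In quickest change detection, the law of a data stream changes at an unknown time, and an alarm must be raised soon afterwards, subject to a bound $\alpha$ on the false alarm rate. The post-change law usually contains an unknown parameter $\theta$. A recurring conclusion of the theory is that a finite-dimensional parameter costs nothing to first order as $\alpha\to0$. Lorden [1] proved this for one-parameter exponential families, using a generalized likelihood ratio version of Page's CuSum procedure [2]. Pollak [3] studied mixture rules, and Lai [4] treated dependent observations.

Liang, Tartakovsky and Veeravalli [5] extended the conclusion to non-stationary post-change observations, where $\theta$ determines a whole trajectory of distributions. If the cumulative Kullback–Leibler (KL) divergence after $n$ steps is $g_\theta(n)$, their delay is $g_\theta^{-1}(|\log\alpha|)$ to first order, whether or not $\theta$ is known. Besides growth and tail conditions, they assume that the Hessian of the log-likelihood ratio over a window is at most a power of the threshold. Huang, Lee and Xie [6] recently obtained the same delay with a mixture procedure whose regret is $o(g_\theta(n))$. They showed that a Hessian of size $e^{o(g_\theta(n))}$ over $n$ steps is sufficient for this.

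The lower bounds in [5] and [6] are bounds for known $\theta$. They cannot show whether a curvature condition is needed, or what the optimal delay is without one.

We study these questions for a signal whose phase, $j$ steps after the change, is $2\pi\theta\lambda^j$. Let $D$ be the KL number for known $\theta$, let $D_0$ be the KL number of the magnitudes of the observations, and put $C=D-D_0$. For the model of Section II-A, with $\lambda$ fixed and $\theta$ in a bounded interval, we prove items 1–3 below. Item 4 uses a second model.

1. The mutual information between a standard normal $\theta$ and the post-change observations grows at rate $h(\lambda)=\min\{\log\lambda,C_\lambda\}>0$. Here $C_\lambda=C$ for every transcendental $\lambda$, and $C_\lambda<C$ for every algebraic $\lambda$.

2. The minimax delay divided by $|\log\alpha|$ tends to $1/J(\lambda)$, where $J(\lambda)=D-h(\lambda)$ and $1/0=\infty$. For any procedure, the lower bound holds outside a set of $\theta$ of vanishing Lebesgue measure. A mixture CuSum procedure attains it when $J(\lambda)>0$.

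3. For transcendental $\lambda$,
$$J(\lambda)=\max\{D-\log\lambda,\;D_0\},$$
with a transition at $\lambda=e^C$. For algebraic $\lambda$ we always have $J(\lambda)>D_0$.

4. For every $\kappa>0$ there is a one-parameter model that satisfies the growth and tail conditions of [5] and [6], has Hessian at most $e^{\kappa g_\theta(n)}$ with probability tending to one, and admits no procedure attaining the known-parameter delay throughout an interval of $\theta$.

The main work is in item 1. Signals with sensitive dependence on a parameter have been studied as analog codes [7], [8], and Lalley [9] showed that homoclinic orbits obstruct the recovery of a chaotic signal from noisy observations. We are not aware of an earlier determination of the rate $h(\lambda)$.

Our formula has the same shape as the dimension formula for Bernoulli convolutions, proved by Hochman [10] for algebraic parameters and by Varjú [11] for transcendental ones. That formula was recently extended to all self-similar measures on the line [12], [13]. These theorems concern random sums such as $\sum\pm\lambda^{-j}$, and we do not use them. We do borrow a strategy from that literature: independent blocks are moved to a common scale and their contributions are added, as in the variance summation method of Kittle and Kogler [14]. The estimate that makes this work for noisy observations is Lemma II.3. It needs no Diophantine condition on $\lambda$.

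Section II computes the information rate. Section III derives the delay bounds, and Section IV examines the curvature condition. Section V concludes. Three supporting lemmas are proved in the Appendix.

## II. Information Rate of an Exponential Chirp

### A. Model and Classical Benchmarks

Let $P_0$ be a rotation-invariant probability measure on $\mathbb C$ with $P_0(\{0\})=0$ and $\int e^{t|x|}dP_0<\infty$ for all $t$. Fix $a>0$ and define
$$\ell(x)=a\operatorname{Re}x-\log\int e^{a\operatorname{Re}z}\,dP_0(z),\qquad dP_1=e^{\ell}\,dP_0,\qquad D=\mathrm{KL}(P_1\|P_0).$$
Write $\chi(u)=e^{2\pi\mathrm iu}$, and let $W$ and $W_j$, $j\in\mathbb Z$, be i.i.d. with law $P_1$. Fix $\lambda>1$.

Under $\mathbb P_{\nu,\theta}$ the observations are independent, $X_1,\dots,X_{\nu-1}$ have law $P_0$, and
$$X_{\nu+j}=\chi(\theta\lambda^j)\,W_j,\qquad j\ge0. \tag{1}$$
Under $\mathbb P_\infty$ they are i.i.d. with law $P_0$. The model is defined for all real $\theta$, and performance is measured over a nonempty bounded open interval $\Theta$. The log-likelihood ratio of $X_s$ for a hypothesized change point $k\le s$ is
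$$Z^\theta_{s,k}=\ell\big(\chi(-\theta\lambda^{s-k})X_s\big).$$

**Example II.1.** If $P_0$ has independent $\mathcal N(0,1)$ real and imaginary parts, then $X_{\nu+j}$ is distributed as $a\chi(\theta\lambda^j)$ plus noise with law $P_0$. This is a sampled exponential chirp with unknown initial frequency, and $D=a^2/2$.

**Example II.2.** If $P_0$ is uniform on the unit circle, the post-change observations are von Mises distributed around $\chi(\theta\lambda^j)$.

Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and let $\mathcal C_\alpha$ be the class of stopping times with $\mathbb E_\infty\tau\ge1/\alpha$. The delay criteria of Lorden [1] and Pollak [15] are
$$\mathrm{WADD}_\theta(\tau)=\sup_\nu\operatorname{ess\,sup}\mathbb E_{\nu,\theta}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big],$$
$$\mathrm{SADD}_\theta(\tau)=\sup_\nu\mathbb E_{\nu,\theta}[\tau-\nu+1\mid\tau\ge\nu].$$
The second supremum is over $\nu$ with $\mathbb P_\infty(\tau\ge\nu)>0$. One always has $\mathrm{SADD}_\theta\le\mathrm{WADD}_\theta$.

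There are two benchmarks. If $\theta$ is known, the increments $Z^\theta_{\nu+j,\nu}=\ell(W_j)$ are i.i.d., so $g_\theta(n)=nD$ and the optimal delay is asymptotic to $|\log\alpha|/D$. The arguments of Section III give this when the prior is a point mass.

If only the magnitudes $|X_n|$ are kept, the problem is i.i.d. on each side of the change and does not involve $\theta$. Let $D_0$ be the KL divergence of the law of $|X|$ under $P_1$ from its law under $P_0$. When $D_0>0$, Page's procedure for the magnitudes has delay asymptotic to $|\log\alpha|/D_0$ [1]. For $\zeta$ uniform on the circle and independent of $W$,
$$C:=D-D_0=I(\zeta;\zeta W)>0,$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

### B. Information at a Given Scale

Put $Y_j=\chi(\theta\lambda^j)W_j$ for all $j\in\mathbb Z$, and write $Y_S=(Y_j)_{j\in S}$. Intervals used as index sets are intervals of integers. For finite $S$ and $\theta\sim\mathcal N(0,r^2)$ independent of the $W_j$, define
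$$\Phi_S(r)=I(\theta;Y_S),\qquad \eta_S(r)=r^{-2}\,\mathbb E\big[(\mathbb E[\theta\mid Y_S])^2\big].$$
Thus $\eta_S(r)\in[0,1]$ is the fraction of the prior variance explained by $Y_S$, and it increases with $S$. Shifting the indices is the same as rescaling $\theta$:
$$\Phi_{S+k}(r)=\Phi_S(\lambda^kr),\qquad \eta_{S+k}(r)=\eta_S(\lambda^kr),\qquad k\in\mathbb Z. \tag{2}$$
Hence $\eta_*(r):=\sup_S\eta_S(r)=\lim_{q\to\infty}\eta_{[-q,q]}(r)$ satisfies $\eta_*(\lambda r)=\eta_*(r)$.

**Lemma II.1.** *For finite $S$ and $r>0$,*
$$\Phi_S(r)=\int_0^r\eta_S(s)\,\frac{ds}{s}\qquad\text{and}\qquad\Phi_S(r)\le2\pi a\,\mathbb E|W|\;r\sum_{j\in S}\lambda^j.$$

Let $\Gamma_n$ be the closure of $\{(\chi(u\lambda^j))_{0\le j<n}:u\in\mathbb R\}$ in the $n$-torus. It is a compact group. Let $\zeta^{(n)}$ be Haar distributed on it, independently of the $W_j$.

**Lemma II.2.** *As $r\to\infty$, $\Phi_{[0,n)}(r)$ converges to*
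$$\Phi_{[0,n)}(\infty)=I\big(\zeta^{(n)};(\zeta^{(n)}_jW_j)_{0\le j<n}\big).$$
*The limit*
$$C_\lambda:=\lim_{n\to\infty}\frac{\Phi_{[0,n)}(\infty)}n=\inf_n\frac{\Phi_{[0,n)}(\infty)}n \tag{3}$$
*exists. It equals $C$ if $\lambda$ is transcendental, and is less than $C$ if $\lambda$ is algebraic.*

Both proofs are in the Appendix. In (3) the prior becomes infinitely wide before $n$ grows, whereas detection requires a fixed prior. The convergence in $r$ can be very slow when $\lambda$ is close to an algebraic number. The next lemma lets us compare the two situations without any rate of convergence.

**Lemma II.3.** *Suppose that $\eta_*(r_0)<1$ for some $r_0>0$. Then there is $K<\infty$ such that*
$$\sum_{k=1}^N\eta_{B_k}(r)\le K$$
*for every $r>0$, every $N$, and all pairwise disjoint finite sets $B_1,\dots,B_N\subset\mathbb Z$.*

The idea is to add the posterior means computed from the separate blocks. The hypothesis forces the expectation of this sum, as a function of the parameter, to have an approximate period at every small scale. Such a function can correlate only weakly with the parameter.

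*Proof.* Put $m=1-\eta_*(r_0)>0$. The constants $K_1,K_2,K_3$ below depend only on $m$ and $\lambda$. Let $\varphi$ be the standard normal density, let $S=\bigcup_kB_k$, and let $Q_u$ be the law of $Y_S$ when $\theta=ru$.

Let $f_k(Y_{B_k})$ be the posterior mean of $u$ given $Y_{B_k}$ under the prior $\varphi$. Set
$$T=\sum_kf_k(Y_{B_k}),\qquad U(u)=\mathbb E_{Q_u}T,\qquad V(u)=\operatorname{Var}_{Q_u}T,\qquad M=\sum_k\eta_{B_k}(r).$$
We have $|f_k(y)|\le\exp(2a\sum_{j\in B_k}|y_j|)$ and $|Y_j|=|W_j|$, so $U$ and $V$ are bounded. Under the prior, $\mathbb E[uf_k]=\mathbb Ef_k^2=\eta_{B_k}(r)$. The blocks are independent under each $Q_u$. Therefore
$$-\int\varphi'U=\int u\,U(u)\varphi(u)\,du=M,\qquad \int V\varphi\le M. \tag{4}$$

*Step 1: approximate periods.* Put $p=m^2/96$, and choose $L\ge1$ with $\int_{|u|>L}\varphi\le p/2$. Choose $\rho_0\in(1/(2L\lambda),1/(2L)]$ such that $r\rho_0/r_0$ is an integer power of $\lambda$. Let $\rho_l=\rho_0\lambda^{-l}$, so that $\eta_*(r\rho_l)=1-m$ for all $l\ge0$.

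Fix $l$ and write $\rho=\rho_l$. Draw $\xi\sim\mathcal N(0,\rho^2)$, then $Y\sim Q_\xi$, and then a conditionally independent sample $\xi'$ from the posterior of $\xi$ given $Y$. The pairs $(\xi,Y)$ and $(\xi',Y)$ have the same law, and
$$\mathbb E(\xi-\xi')^2=2\rho^2\big(1-\eta_S(r\rho)\big)\ge2m\rho^2,\qquad \mathbb E(\xi-\xi')^4\le48\rho^4.$$
The Paley–Zygmund inequality gives $\mathbb P(|\xi-\xi'|\ge\sqrt m\,\rho)\ge m^2/48=2p$. Consequently the event
$$E=\{|\xi-\xi'|\ge\sqrt m\,\rho,\ \ |\xi|\le L\rho,\ \ |\xi'|\le L\rho\}$$
has probability at least $p$.

For real $t$, let $Y^t=(\chi(rt\lambda^j)Y_j)_{j\in S}$. Its conditional law is $Q_{t+\xi}$ given $\xi$, and $Q_{t+\xi'}$ given $\xi'$. Comparing both $U(t+\xi)$ and $U(t+\xi')$ with $T(Y^t)$ gives
$$\mathbb E\big(U(t+\xi)-U(t+\xi')\big)^2\le4\,\mathbb EV(t+\xi).$$
Integrate over $t$ against the $\mathcal N(0,1-\rho^2)$ density $\tilde\varphi$. By (4), the right side integrates to at most $4M$. So for some outcome in $E$,
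$$\int\big(U(t+\xi)-U(t+\xi')\big)^2\,\tilde\varphi(t)\,dt\le4M/p.$$

For that outcome put $d_l=|\xi-\xi'|/2$ and $c=(\xi+\xi')/2$. Since $|c|\le1/2$ and $\rho\le1/2$,
$$\sqrt{2\pi}\,\tilde\varphi(u-c)\ge e^{-2(u-c)^2/3}\ge e^{-3/2}e^{-3u^2/4}.$$
Substituting $u=t+c$, we obtain for every $l\ge0$ a number $d_l$ with
$$\tfrac12\sqrt m\,\rho_l\le d_l\le L\rho_l\le\tfrac12,\qquad \int\big(U(u+d_l)-U(u-d_l)\big)^2e^{-3u^2/4}\,du\le K_1M. \tag{5}$$

*Step 2: summing over scales.* Define commuting averaging operators and a norm by
$$A_l\psi(u)=\frac1{2d_l}\int_{u-d_l}^{u+d_l}\psi,\qquad \|\psi\|_*^2=\int\psi(u)^2e^{3u^2/4}\,du.$$
For continuous $\psi$ with $\|\psi\|_*<\infty$, a change of variables, the Cauchy–Schwarz inequality and (5) give
$$\Big|\int(A_l\psi)'\,U\Big|=\Big|\int\psi(u)\,\frac{U(u+d_l)-U(u-d_l)}{2d_l}\,du\Big|\le\frac{\|\psi\|_*\sqrt{K_1M}}{2d_l}. \tag{6}$$
We have $\|\varphi\|_*<\infty$. By Taylor's theorem,
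$$|\varphi-A_l\varphi|(u)\le\frac{d_l^2}6\sup_{|v-u|\le1/2}|\varphi''(v)|,$$
so $\|\varphi-A_l\varphi\|_*\le K_2d_l^2$. Because the operators commute,
$$A_{l+1}\varphi-A_l\varphi=A_{l+1}(\varphi-A_l\varphi)-A_l(\varphi-A_{l+1}\varphi).$$
Also $(A_l\varphi)'\to\varphi'$ in $L^1$, and $U$ is bounded. We may therefore telescope the first identity in (4) and apply (6) to each term:
$$M\le\frac{\sqrt{K_1M}}2\left[\frac{\|\varphi\|_*}{d_0}+K_2\sum_{l\ge0}\Big(\frac{d_l^2}{d_{l+1}}+\frac{d_{l+1}^2}{d_l}\Big)\right].$$
By (5), $d_l\lambda^l$ lies between two positive constants depending only on $m$ and $\lambda$. The series is thus bounded by a geometric one, and $M\le K_3\sqrt M$. The lemma follows with $K=K_3^2$. ∎

### C. The Information Rate

**Theorem II.1.** *In model (1), for every $\lambda>1$,*
$$h(\lambda):=\lim_{n\to\infty}\frac{\Phi_{[0,n)}(1)}n=\min\{\log\lambda,\,C_\lambda\}>0.$$

*Proof.* For finite $B$, put $w(B)=\int_1^\lambda\eta_B(r)\,dr/r\le\log\lambda$. By Lemma II.1 and (2),
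$$\Phi_{[0,n)}(1)=\Phi_{[0,n)}(\lambda^{-n})+\sum_{k=1}^nw\big([-k,n-k)\big),$$
and the first term on the right is bounded in $n$. Every summand is at most $\int_1^\lambda\eta_*\,dr/r$. For fixed $q$, all but at most $2q+1$ summands are at least $w([-q,q])$. Monotone convergence shows that the limit exists and that
$$h(\lambda)=\int_1^\lambda\eta_*(r)\,\frac{dr}r\le\log\lambda. \tag{7}$$

Since $\int_0^\infty\eta_{\{0\}}\,dr/r=C>0$ and $\eta_*(\lambda r)=\eta_*(r)$, we have $h(\lambda)>0$. Since $\Phi_S$ is nondecreasing, $h(\lambda)\le C_\lambda$. It remains to prove $C_\lambda\le h(\lambda)$ when $h(\lambda)<\log\lambda$.

In that case (7) shows that Lemma II.3 applies. Let $\varepsilon_q$ be the supremum of $\sum_kw(B_k)$ over finite families of disjoint finite subsets of $[q,\infty)$. This sequence is nonincreasing, and $\varepsilon_0\le K\log\lambda$.

In fact $\varepsilon_q\to0$. Otherwise there is $\varepsilon>0$ such that a family with sum greater than $\varepsilon$ can be found to the right of any integer. Joining arbitrarily many such families, each to the right of the preceding one, contradicts $\varepsilon_0<\infty$.

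Lemma II.1 and (2) now give
$$\Phi_{[0,n)}(\infty)-\Phi_{[0,n)}(1)=\sum_{k\ge0}w\big([k,k+n)\big)\le q\log\lambda+n\varepsilon_q,$$
because the intervals with $k\ge q$ in one residue class modulo $n$ are disjoint. Divide by $n$, let $n\to\infty$, and then let $q\to\infty$. This gives $C_\lambda\le h(\lambda)$. ∎

A Pisot number is an algebraic integer greater than 1 whose other conjugates have modulus less than 1. Examples are $2$ and the golden ratio. For these numbers the homoclinic obstruction of [9] is present at every amplitude.

**Proposition II.1.** *If $\lambda$ is a Pisot number, then $h(\lambda)=C_\lambda<\min\{\log\lambda,C\}$.*

*Proof.* The distance from $\lambda^j$ to $\mathbb Z$ decays geometrically as $j\to\pm\infty$. Hence the KL divergence between the laws of $Y_{\mathbb Z}$ under $\theta+1$ and under $\theta$ is at most
$$a\,\mathbb E|W|\sum_{j\in\mathbb Z}|\chi(\lambda^j)-1|<\infty.$$
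If $\eta_*(r)=1$ for some $r$, martingale convergence gives a measurable $f$ with $f(Y_{\mathbb Z})=\theta$ almost surely, for Lebesgue-almost every $\theta$. The two laws would then be mutually singular for almost every $\theta$, a contradiction. So $\eta_*<1$ everywhere, and (7) gives $h(\lambda)<\log\lambda$. Now apply Theorem II.1 and Lemma II.2. ∎

## III. Lower Bound and Optimal Detection with Unknown Frequency

Put
$$J=J(\lambda)=D-\min\{\log\lambda,C_\lambda\},$$
so that $D_0\le J<D$. The mixture log-likelihood ratio of the $n$ observations starting at time $k$ is
$$\Lambda_{k,n}=\log\int\exp\Big(\sum_{s=k}^{k+n-1}Z^u_{s,k}\Big)\varphi(u)\,du. \tag{8}$$
Under $\mathbb P_{\nu,\theta}$, the sequence $(\Lambda_{\nu,n})_{n\ge1}$ is independent of $\mathcal F_{\nu-1}$, and its law does not depend on $\nu$. We abbreviate $\Lambda_n=\Lambda_{1,n}$, $\mathbb P_\theta=\mathbb P_{1,\theta}$ and $\mathbb E_\theta=\mathbb E_{1,\theta}$.

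**Lemma III.1.** *In model (1) there is $K<\infty$ such that, for all $n\ge1$ and $\theta\in\mathbb R$,*
$$\mathbb E_\theta(\Lambda_n-\mathbb E_\theta\Lambda_n)^4\le Kn^2, \tag{9}$$
$$\big|\mathbb E_\theta\Lambda_n-nD+\Phi_{[0,n)}(1)\big|\le K(1+\theta^2)\sqrt n. \tag{10}$$

The proof is in the Appendix. Together with Theorem II.1, the lemma shows that $\Lambda_n/n\to J$ in $\mathbb P_\theta$-probability for every $\theta$, and that $\mathbb E_\theta\Lambda_n/n\to J$ uniformly on $\Theta$.

### A. The Lower Bound

The following lemma applies Lai's change-of-measure argument [4] to a mixture. Its conclusion concerns most parameter values, as in Rissanen's converse for universal coding [16]. We state it generally because Section IV also uses it.

**Lemma III.2.** *Consider any model with independent observations, a fixed pre-change law, and post-change laws that are absolutely continuous with respect to it and depend only on $\theta\in\mathbb R$ and the time since the change. Define $\Lambda_n$ by (8). Let $\varepsilon\in(0,1)$, and let $n_\alpha$ be positive integers with $\log n_\alpha=o(|\log\alpha|)$. Suppose that, as $\alpha\to0$,*
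$$\mathbb P_\theta\big(\Lambda_{n_\alpha}>(1-\varepsilon)|\log\alpha|\big)\to0\quad\text{for every }\theta\in\mathbb R.$$
*Then*
$$\sup_{\tau\in\mathcal C_\alpha}\operatorname{Leb}\{\theta\in\Theta:\mathrm{SADD}_\theta(\tau)\le(1-\varepsilon)n_\alpha\}\to0.$$

*Proof.* Write $n=n_\alpha$, take $\alpha$ so small that $n\alpha<1$, and let $\tau\in\mathcal C_\alpha$. There is $\nu$ with $\mathbb P_\infty(\tau\ge\nu)>0$ and
$$\mathbb P_\infty(\tau<\nu+n\mid\tau\ge\nu)\le n\alpha.$$
Otherwise we would have
$$\mathbb E_\infty\tau\le n\sum_{k\ge0}\mathbb P_\infty(\tau>kn)<n\sum_{k\ge0}(1-n\alpha)^k=1/\alpha.$$

On $\mathcal F_{\nu+n-1}$, the measure $\int\mathbb P_{\nu,\theta}\,\varphi(\theta)d\theta$ has density $e^{\Lambda_{\nu,n}}$ with respect to $\mathbb P_\infty$. The event $\{\tau\ge\nu\}$ has the same probability under all these measures and is independent of $\Lambda_{\nu,n}$. Splitting according to whether $\Lambda_{\nu,n}\le(1-\varepsilon)|\log\alpha|$ gives
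$$\int\mathbb P_{\nu,\theta}(\tau<\nu+n\mid\tau\ge\nu)\,\varphi(\theta)\,d\theta\le n\alpha^\varepsilon+\int\mathbb P_\theta\big(\Lambda_n>(1-\varepsilon)|\log\alpha|\big)\varphi(\theta)\,d\theta.$$
The right side tends to zero and does not depend on $\tau$.

If $\mathrm{SADD}_\theta(\tau)\le(1-\varepsilon)n$, the conditional probability on the left is at least $\varepsilon$. Since $\varphi$ is bounded below on $\Theta$, the claim follows. ∎

**Theorem III.1.** *In model (1), for every $c>0$ with $cJ(\lambda)<1$,*
$$\lim_{\alpha\to0}\ \sup_{\tau\in\mathcal C_\alpha}\operatorname{Leb}\{\theta\in\Theta:\mathrm{SADD}_\theta(\tau)\le c\,|\log\alpha|\}=0.$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $cJ<(1-\varepsilon)^2$, and let $n_\alpha=\lceil c|\log\alpha|/(1-\varepsilon)\rceil$. Under every $\mathbb P_\theta$, the ratio $\Lambda_{n_\alpha}/|\log\alpha|$ converges in probability to $cJ/(1-\varepsilon)<1-\varepsilon$. Apply Lemma III.2. ∎

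### B. An Asymptotically Optimal Procedure

We use the mixture CuSum procedure without a window:
$$\tau_M(b)=\inf\Big\{n:\max_{1\le k\le n}\Lambda_{k,\,n-k+1}\ge b\Big\}.$$
Its false alarm bound is standard (see [6, Lemma 1]).

**Lemma III.3.** *For every $b>0$, $\mathbb E_\infty\tau_M(b)\ge e^b$.*

*Proof.* Put $R_n=\sum_{k\le n}\exp\Lambda_{k,n-k+1}$. Under $\mathbb P_\infty$, $R_n-n$ is a martingale with mean zero. Optional stopping at $\min\{\tau_M,N\}$ gives $e^b\,\mathbb P_\infty(\tau_M\le N)\le\mathbb E_\infty\tau_M$. If the right side is finite, let $N\to\infty$. ∎

**Theorem III.2.** *In model (1), if $J(\lambda)>0$, then*
$$\sup_{\theta\in\Theta}\mathrm{WADD}_\theta(\tau_M(b))\le\frac b{J(\lambda)}\,(1+o(1))\qquad\text{as }b\to\infty.$$

*Proof.* We have $(\tau_M-\nu+1)^+\le\inf\{n:\Lambda_{\nu,n}\ge b\}$, and the right side is independent of $\mathcal F_{\nu-1}$. Fix $\varepsilon\in(0,J/2)$ and put $n_0=\lceil b/(J-2\varepsilon)\rceil$. For large $b$, $\mathbb E_\theta\Lambda_n\ge n(J-\varepsilon)$ for all $n\ge n_0$ and $\theta\in\Theta$. By (9),
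$$\mathrm{WADD}_\theta(\tau_M(b))\le n_0+\sum_{n\ge n_0}\mathbb P_\theta(\Lambda_n<b)\le n_0+\sum_{n\ge n_0}\frac K{\varepsilon^4n^2}.$$
Divide by $b$, let $b\to\infty$, and then let $\varepsilon\to0$. ∎

**Theorem III.3.** *In model (1), fix $\lambda>1$ and a nonempty bounded open interval $\Theta$. Then, with $1/0=\infty$,*
$$\lim_{\alpha\to0}\ \inf_{\tau\in\mathcal C_\alpha}\sup_{\theta\in\Theta}\frac{\mathrm{WADD}_\theta(\tau)}{|\log\alpha|}=\lim_{\alpha\to0}\ \inf_{\tau\in\mathcal C_\alpha}\sup_{\theta\in\Theta}\frac{\mathrm{SADD}_\theta(\tau)}{|\log\alpha|}=\frac1{J(\lambda)}>\frac1D.$$
*If $J(\lambda)>0$, the procedure $\tau_M(|\log\alpha|)$ attains both limits. Moreover:*

1. *if $\lambda$ is transcendental, $J(\lambda)=\max\{D-\log\lambda,D_0\}$;*
2. *if $\lambda$ is algebraic, $J(\lambda)>D_0$;*
3. *if $\lambda$ is a Pisot number, $J(\lambda)>\max\{D-\log\lambda,D_0\}$.*

*Proof.* Theorem III.1 gives the lower bound. Lemma III.3 and Theorem III.2 give the upper bound. The statements about $J$ follow from Theorem II.1, Lemma II.2 and Proposition II.1. ∎

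*Remark.* The exceptional set in Theorem III.1 cannot be taken to be empty. Giving half of the prior mass to a point $\theta_0$ yields first-order delay $|\log\alpha|/D$ at $\theta_0$, and preserves the bound of Theorem III.2 elsewhere.

**Example III.1.** In Example II.1 we have $D_0>0$, since the change increases $\mathbb E|X|^2$. By Theorem III.3, Page's procedure for the magnitudes is first-order minimax if and only if $\lambda$ is transcendental and $\lambda\ge e^C$. For $a=1$ we have $C<1/2$. That procedure is then first-order minimax for $\lambda=e$ and $\lambda=\pi$, and for no rational $\lambda$.

The cost of the unknown frequency can be an arbitrarily large factor. Bounding KL divergence by the logarithm of the second moment of the likelihood ratio gives
$$D_0\le\log\int_0^1e^{a^2\cos2\pi t}\,dt\le a^4/4.$$
For transcendental $\lambda\ge e^{a^2/2}$, the limiting ratio of the minimax delay to the known-frequency delay is therefore $D/D_0\ge2/a^2$.

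**Example III.2.** In Example II.2 we have $D_0=0$ and $C=D$. For $\lambda\ge e^D$, the minimax delay is $O(|\log\alpha|)$ if and only if $\lambda$ is algebraic. With known $\theta$ it is asymptotic to $|\log\alpha|/D$ for every $\lambda$.

## IV. Extensions and Sharpness of the Curvature Condition

### A. General Phase Trajectories

Replace $\theta\lambda^j$ in (1) by a general phase $\beta_j(\theta)$, and define $Z$, $\Lambda$ and $\tau_M$ accordingly. The next bound uses the usual local estimate of a mixture, as in [6, Lemma 2].

**Proposition IV.1.** *Suppose that $\beta_j:\mathbb R\to\mathbb R$ is $L_j$-Lipschitz, with $L_j\le e^{\kappa j+o(j)}$ and $0\le\kappa<D$. Then*
$$\sup_{\theta\in\Theta}\mathrm{WADD}_\theta\big(\tau_M(|\log\alpha|)\big)\le\frac{|\log\alpha|}{D-\kappa}(1+o(1)).$$
*If also $0<\kappa\le C$ and $e^\kappa$ is transcendental, no procedure in $\mathcal C_\alpha$ improves this constant for $\beta_j(\theta)=\theta e^{\kappa j}$.*

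*Proof.* Put $\delta=(1+\sum_{j<n}L_j)^{-1}\ge e^{-\kappa n-o(n)}$. Restricting the integral in (8) to $|u-\theta|\le\delta$ gives
$$\Lambda_n\ge\sum_{j<n}\ell(W_j)-2\pi a\delta\sum_{j<n}L_j|W_j|+\log\Big(2\delta\min_{|u-\theta|\le1}\varphi(u)\Big).$$
Hence $\mathbb E_\theta\Lambda_n\ge(D-\kappa)n-o(n)$ uniformly on $\Theta$. The proofs of (9) and Lemma III.3 do not use the form of the phases. So the proof of Theorem III.2 applies with $D-\kappa$ in place of $J$. The last assertion is Theorem III.3. ∎

### B. An Example Satisfying the Tail Conditions

The window-limited procedures of [5] and [6] are analyzed under the left-tail condition
$$\sup_{t\ge\nu\ge1}\mathbb P_{\nu,\theta}\Big(\sum_{s=t}^{t+n-1}Z^\theta_{s,t}\le(1-\delta)g_\theta(n)\Big)\to0\qquad\text{for all }\delta\in(0,1). \tag{11}$$
It requires a test started after the true change point to work as well as one started at it. The chirp does not satisfy (11) in general. The next theorem shows that imposing (11) does not remove the cost of exponential curvature. Its observations are sequences of complex numbers; a Borel isomorphism can turn them into real observations without changing any likelihood ratio.

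**Theorem IV.1.** *For every $\kappa>0$ there are a constant $\gamma>1$ and a model of the type in Lemma III.2, with log-likelihood ratios smooth in $\theta$, such that:*

1. *$g_\theta(n)=g(n)=n(n+1)$. Under $\mathbb P_{\nu,\theta}$, for every $t\ge\nu$, the process $\sum_{s=t}^{t+n-1}Z^\theta_{s,t}$ has independent Gaussian increments, mean $g(n)$ and variance $2g(n)$.*

2. *Uniformly in $\theta$ and $t\ge\nu$, as $n\to\infty$,*
$$\mathbb P_{\nu,\theta}\Big(\sup_{u\in\mathbb R}\Big|\partial_u^2\sum_{s=t}^{t+n-1}Z^u_{s,t}\Big|\ge e^{\kappa g(n)}\Big)\to0.$$

3. *As $\alpha\to0$,*
$$\sup_{\tau\in\mathcal C_\alpha}\operatorname{Leb}\{\theta\in\Theta:\mathrm{SADD}_\theta(\tau)\le\gamma\,g^{-1}(|\log\alpha|)\}\to0.$$

By Kolmogorov's inequality, part 1 implies both (11) and the right-tail condition of [5]. Since $g^{-1}(x)\sim\sqrt x$ and $g$ does not depend on $\nu$, the growth conditions of [5] and [6] also hold. The curvature condition of [6] asks for a bound as in part 2 for every positive $\kappa$. The theorem shows that no single positive $\kappa$ suffices.

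*Proof.* Let $\lambda=e^{\kappa/3}$, and let $h\in(0,2]$ be the rate $h(\lambda)$ for Example II.1 with $a=2$. An observation is a sequence $(X_{s,j})_{j\ge0}$ of independent complex Gaussian coordinates, with unit variance in each real component. All means are zero before the change.

For $(k-1)^2\le j<k^2$, put $k(j)=k$ and $\mu_j=2/\sqrt{2k-1}$. Coordinate $j$ has mean $\mu_j\chi(\theta\lambda^j)$ from the $k(j)$-th post-change observation onwards, and mean zero before that. The $k$-th post-change observation has KL number $2k$, so $g(n)=n(n+1)$.

For a block of length $n$ starting at $t$,
$$\sum_{s=t}^{t+n-1}Z^u_{s,t}=\sum_{j<n^2}\operatorname{Re}\big(\chi(-u\lambda^j)S_j\big)-g(n),\qquad S_j=\mu_j\sum_{s=t+k(j)-1}^{t+n-1}X_{s,j}.$$
If $\nu\le t$, every term of $S_j$ already has its nonzero mean. The joint law of all the coordinates used is therefore the same as when $\nu=t$. In particular,
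$$S_j=\chi(\theta\lambda^j)\big(v_j+\sqrt{v_j}\,N_j\big),\qquad v_j=\mu_j^2\,(n-k(j)+1),\qquad \sum_{j<n^2}v_j=2g(n),$$
where the $N_j$ are independent copies of the Gaussian noise. This proves part 1.

Put $G=\sum_{j<n^2}|S_j|$. Then $\mathbb EG\le\sum_j(v_j+\sqrt{2v_j})=O(n^2)$. The second derivative in part 2 is at most $4\pi^2\lambda^{2n^2}G=4\pi^2e^{2\kappa n^2/3}G$ in absolute value. Markov's inequality proves part 2.

For part 3, let $I_n$ be the mutual information between $\theta\sim\mathcal N(0,1)$ and the first $n$ post-change observations. If $j<\lfloor n/3\rfloor^2$, coordinate $j$ has nonzero mean in at least $2k(j)-1$ of them. Add the first $2k(j)-1$ of these values and divide by $\sqrt{2k(j)-1}$. The result is $2\chi(\theta\lambda^j)$ plus unit Gaussian noise, independently over $j$. By data processing and Theorem II.1,
$$I_n\ge(h/9-o(1))\,n^2.$$

Replacing $N_j$ by $N_j'$ changes $\Lambda_n$ by at most $\sqrt{v_j}\,|N_j-N_j'|$. The Efron–Stein inequality gives $\operatorname{Var}_\theta\Lambda_n=O(n^2)$. Inequality (12) in the Appendix applies with $q=n$, with the present $G$, and with
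$$H(x)=\sum_{j<n^2}\operatorname{Re}\big(\chi(-x\lambda^j)(v_j+\sqrt{v_j}N_j)\big)-g(n).$$
Since the prior average of $\mathbb E_\theta\Lambda_n$ is $g(n)-I_n$, it yields
$$\mathbb E_\theta\Lambda_n=g(n)-I_n+O\big((1+\theta^2)n\big).$$
Thus $\mathbb P_\theta(\Lambda_n>(1-h/10)n^2)\to0$ for every $\theta$.

Choose $\gamma>1$ and $\varepsilon\in(0,1)$ with $(1-h/10)\gamma^2<(1-\varepsilon)^3$. Lemma III.2 applies with $n_\alpha=\lceil\gamma|\log\alpha|^{1/2}/(1-\varepsilon)\rceil$. Since $g^{-1}(x)\le\sqrt x$, part 3 follows. ∎

## V. Conclusion

One unknown real parameter can change the first-order detection delay when the post-change trajectory is exponentially sensitive to it. For model (1), the loss in the KL number is exactly $\min\{\log\lambda,C_\lambda\}$. The resulting minimax delay distinguishes algebraic from transcendental $\lambda$. Theorem IV.1 shows that the curvature condition of [5], as weakened in [6], cannot be weakened to any positive exponential rate.

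The limits are taken with $\lambda$ fixed, and no uniformity in $\lambda$ or rate of convergence is claimed. For algebraic $\lambda$, the constant $C_\lambda$ is given by the limit (3) rather than in closed form. When $J(\lambda)=0$, we have shown that the delay is of larger order than $|\log\alpha|$, but have not determined that order.

## Appendix

**Proof of Lemma II.1.** The mutual information is at most the prior average of the KL divergence from any fixed law. Taking the law of $Y_S$ at parameter $0$ gives
$$\Phi_S(r)\le\sum_{j\in S}\mathbb E\big[\ell(W)-\ell(\chi(\theta\lambda^j)W)\big]\le2\pi a\,\mathbb E|W|\,\mathbb E|\theta|\sum_{j\in S}\lambda^j.$$
This proves the inequality, and shows that $\Phi_S(0+)=0$.

For the identity we use the I-MMSE formula of Guo, Shamai and Verdú [17]. If $\xi$ has finite variance and $N$ is an independent standard normal variable, it states that
$$I(\xi;\sqrt t\,\xi+N)=\frac12\int_0^t\mathbb E\operatorname{Var}(\xi\mid\sqrt v\,\xi+N)\,dv.$$

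Let $\theta\sim\mathcal N(0,r^2)$ and $O_t=\sqrt t\,\theta+N$, with $N$ independent of $(\theta,Y_S)$. Given $O_t$, the parameter is normal with some mean $c$ and variance $s(t)^2=(r^{-2}+t)^{-1}$. Multiplying each $Y_j$ by $\chi(-c\lambda^j)$ reduces this to a centered prior. Therefore
$$I(\theta;Y_S\mid O_t)=\Phi_S(s(t)),\qquad \mathbb E\operatorname{Var}(\theta\mid Y_S,O_t)=s(t)^2\big(1-\eta_S(s(t))\big).$$
Apply the chain rule, and then the I-MMSE formula both unconditionally and conditionally on $Y_S$:
$$\Phi_S(r)-\Phi_S(s(t))=I(\theta;O_t)-I(\theta;O_t\mid Y_S)=\frac12\int_0^ts(v)^2\eta_S(s(v))\,dv=\int_{s(t)}^r\eta_S(s)\,\frac{ds}s.$$
Let $t\to\infty$. ∎

**Proof of Lemma II.2.** If $\zeta$ has law $\sigma$ on the $n$-torus, then
$$I\big(\zeta;(\zeta_jW_j)_j\big)=nD-\int q_\sigma\log q_\sigma\,dP_0^{\otimes n},\qquad q_\sigma(y)=\int\exp\Big(\sum_j\ell(\bar\zeta_jy_j)\Big)\sigma(d\zeta).$$
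We have $|\log q_\sigma(y)|\le\sum_j(a|y_j|+|\ell(0)|)$. By dominated convergence, this mutual information is continuous under weak convergence of $\sigma$.

For integers $c_j$ and $\theta\sim\mathcal N(0,r^2)$,
$$\mathbb E\prod_j\chi(\theta\lambda^j)^{c_j}=\exp\Big(-2\pi^2r^2\Big(\sum_jc_j\lambda^j\Big)^2\Big)\longrightarrow\mathbf 1\Big\{\sum_jc_j\lambda^j=0\Big\}\qquad(r\to\infty).$$
The limits are the Fourier coefficients of Haar measure on $\Gamma_n$. This proves the first claim.

The $Y_j$ are independent given $\theta$, so $\Phi_{S\cup S'}\le\Phi_S+\Phi_{S'}$ for disjoint $S$ and $S'$. By (2), the sequence $\Phi_{[0,n)}(\infty)$ is subadditive, which gives (3).

Now let $Y_j=\zeta^{(n)}_jW_j$. Each $\zeta_j^{(n)}$ is uniform on the circle. Hence $nC-\Phi_{[0,n)}(\infty)$ is the KL divergence of the joint law of the $Y_j$ from the product of its marginals. If $\lambda$ is transcendental, $\Gamma_n$ is the whole torus and this divergence is zero.

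If $\lambda$ is algebraic, choose $n$ and integers $c_j$, not all zero, with $\sum_{j<n}c_j\lambda^j=0$. Then $\prod_j\zeta_j^{c_j}=1$ on $\Gamma_n$, and
$$\mathbb E\prod_j\big(Y_j/|Y_j|\big)^{c_j}=\prod_j\mathbb E\big(W/|W|\big)^{c_j}>0.$$
Positivity holds because all Fourier coefficients of $t\mapsto e^{s\cos t}$ are positive for $s>0$, as its power series shows. If the $Y_j$ were independent, the left side would vanish, since each $Y_j/|Y_j|$ is uniform. So $\Phi_{[0,n)}(\infty)<nC$, and (3) gives $C_\lambda<C$. ∎

**Proof of Lemma III.1.** Under $\mathbb P_\theta$, replacing $W_j$ by $W_j'$ changes $\Lambda_n$ by at most $a|W_j-W_j'|$. The Doob martingale differences of $\Lambda_n$ therefore satisfy $|\Delta_j|\le a(|W_j|+\mathbb E|W|)$. Burkholder's inequality [18] gives, with an absolute constant $K_0$,
$$\mathbb E\Big(\sum_{j<n}\Delta_j\Big)^4\le K_0\,\mathbb E\Big(\sum_{j<n}\Delta_j^2\Big)^2\le K_0\,n\sum_{j<n}\mathbb E\Delta_j^4.$$
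This proves (9).

For (10), we first show that if $H:\mathbb R\to\mathbb R$ is measurable with $\sup H-\inf H\le2G$, then for every $q\ge1$,
$$\Big|\log\int e^{H(x)}\varphi(x+\theta)\,dx-\log\int e^{H(x)}\varphi(x)\,dx\Big|\le\frac{2G}q+q\theta^2. \tag{12}$$
Let $\langle\cdot\rangle$ denote expectation under the probability density proportional to $e^H\varphi$. That density is at most $e^{2G}\varphi$. The difference in (12) equals $-\theta^2/2+\log\langle e^{-\theta x}\rangle$. By Jensen's inequality,
$$\log\langle e^{\pm\theta x}\rangle\le\frac1q\log\langle e^{\pm q\theta x}\rangle\le\frac{2G}q+\frac{q\theta^2}2.$$
Since $\langle e^{\theta x}\rangle\langle e^{-\theta x}\rangle\ge1$, the same bound holds for $|\log\langle e^{-\theta x}\rangle|$. This proves (12).

Under $\mathbb P_\theta$, substituting $u=x+\theta$ in (8) gives
$$\Lambda_n=\log\int e^{H(x)}\varphi(x+\theta)\,dx,\qquad H(x)=\sum_{j<n}\ell\big(\chi(-x\lambda^j)W_j\big).$$
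Apply (12) with $G=a\sum_{j<n}|W_j|$ and $q=\sqrt n$:
$$|\mathbb E_\theta\Lambda_n-\mathbb E_0\Lambda_n|\le\big(2a\,\mathbb E|W|+\theta^2\big)\sqrt n.$$
Finally, $\int\mathbb E_\theta\Lambda_n\,\varphi(\theta)\,d\theta=nD-\Phi_{[0,n)}(1)$ by the definition of mutual information. These two facts give (10). ∎

## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[3] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, vol. 6, pp. 910–916, 1978.

[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2917–2929, 1998.

[5] Y. Liang, A. G. Tartakovsky, and V. V. Veeravalli, "Quickest change detection with non-stationary post-change observations," *IEEE Trans. Inf. Theory*, vol. 69, pp. 3400–3414, 2023; arXiv:2110.01581.

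[6] A. Huang, J. Lee, and Y. Xie, "A predictive framework for non-stationary change-point detection," arXiv:2612.45359.

[7] B. Chen and G. W. Wornell, "Analog error-correcting codes based on chaotic dynamical systems," *IEEE Trans. Commun.*, vol. 46, pp. 881–890, 1998.

[8] N. Merhav, "Trade-offs between weak-noise performance and probability of anomaly in parameter estimation from noisy chaotic signals," arXiv:2308.00506.

[9] S. P. Lalley, "Beneath the noise, chaos," *Ann. Statist.*, vol. 27, pp. 461–479, 1999.

[10] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, pp. 773–822, 2014.

[11] P. P. Varjú, "On the dimension of Bernoulli convolutions for all transcendental parameters," *Ann. of Math.*, vol. 189, pp. 1001–1011, 2019.

[12] OpenAI, "The entropy-rate dimension formula for self-similar measures on the line," preprint, github.com/openai/math, 2026.

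[13] S. Kittle and C. Kogler, "The exact overlaps conjecture for self-similar measures on the real line," arXiv:2610.10511.

[14] S. Kittle and C. Kogler, "Dimension of contracting on average self-similar measures," arXiv:2501.17795.

[15] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, pp. 206–227, 1985.

[16] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, pp. 629–636, 1984.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.
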